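\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Domains of Validity of the Baillon--Haddad Theorem\\ in Hilbert and Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez-Aros and Vilches proved that, on an open convex subset of a Hilbert space, a $\beta$-Lipschitz gradient of a convex function is $1/\beta$-cocoercive. We prove this for every convex set with dense affine hull in every normed space, which answers a question of D.~and G.~Wachsmuth. We then establish a converse. In a Hilbert space of dimension at least two, the theorem holds on a set with more than one point if and only if the set has convex closure and dense affine hull. This description is valid in a Banach space exactly when the space has an equivalent norm with modulus of smoothness of power type $2$. In all other Banach spaces, the theorem also holds on the complement of every bounded closed convex set.
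\end{abstract}

\section{Introduction}

Let $X$ be a real normed space with dual $X^*$, let $E\subset X$ and let $\beta>0$. An operator $T\colon E\to X^*$ is called $1/\beta$-cocoercive when
\begin{equation}\label{coco}
\beta\ip{Ty-Tx}{y-x}\ge \|Ty-Tx\|^2\qquad\text{for all }x,y\in E,
\end{equation}
and $\beta$-Lipschitz when
\begin{equation}\label{lip}
\|Ty-Tx\|\le\beta\|y-x\|\qquad\text{for all }x,y\in E.
\end{equation}
Inequality \eqref{coco} always gives \eqref{lip}. For derivatives of convex functions on the whole space, the implication can be reversed.

\begin{theorem}[Baillon--Haddad {\cite[Corollaire~10]{BH}}]\label{thmBH}
If $X$ is a Banach space and the convex function $f\colon X\to\R$ has a $\beta$-Lipschitz derivative, then $f'$ is $1/\beta$-cocoercive.
\end{theorem}

Bauschke and Combettes \cite[Theorem~3.3]{BC} reached the same conclusion for $C^2$ functions on open convex subsets of Hilbert spaces. P\'erez-Aros and Vilches removed the second order assumption.

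\begin{theorem}[{\cite[Theorem~3.1]{PV}}]\label{thmPV}
For a continuous convex function $f$ on a nonempty open convex subset $\Omega$ of a Hilbert space, the following are equivalent: $f$ has a $\beta$-Lipschitz G\^ateaux derivative on $\Omega$; the function $\frac\beta2\|\cdot\|^2-f$ is convex on $\Omega$; $f$ has a $1/\beta$-cocoercive G\^ateaux derivative on $\Omega$.
\end{theorem}

One cannot deduce this from Theorem~\ref{thmBH} by extending $f$, since Drori \cite{Drori} showed that a convex extension with $\beta$-Lipschitz gradient need not exist. D.~and G.~Wachsmuth \cite{WW} found a short proof of Theorem~\ref{thmPV} based on the parallelogram law. On open convex subsets of Banach spaces they characterized the Lipschitz continuity of $f'$ in several ways, but they obtained cocoercivity only under an additional hypothesis on the range of $f'$ \cite[Lemma~3.4]{WW}. They left the general case open \cite[Remark~3.2(ii)]{WW}.

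Theorem~\ref{thmPV} has three structural hypotheses: the space is a Hilbert space, the domain is open, and the domain is convex. Our purpose is to decide which of them are needed. Theorem~\ref{main1} shows that the first can be dropped and that the second can be weakened to density of the affine hull. In particular, it settles the question of \cite{WW}. Theorem~\ref{main2} deals with convexity, where the answer depends on the space. In Hilbert spaces, in finite dimensional normed spaces and in $L^p$ with $2\le p<\infty$, we determine all sets on which the Baillon--Haddad theorem holds. Apart from trivial cases, they are the sets with convex closure and dense affine hull. In $L^p(0,1)$ with $1\le p<2$, on the contrary, the theorem holds on the exterior of a ball, with the same constant. The dividing line is the existence of an equivalent norm with modulus of smoothness of power type $2$. We know of no earlier result of this kind.

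Domains that are not open occur naturally in optimization. In a Hilbert space, \eqref{coco} says that $I-\frac2\beta T$ is nonexpansive, a property that underlies the convergence of projected gradient and forward-backward iterations. These iterations evaluate $T$ only on the constraint set. In $L^2(0,1)$, common constraint sets such as the positive cone and order intervals have empty interior, so Theorem~\ref{thmPV} says nothing about them.

Section~\ref{prelim} fixes the terminology and lists the facts from Banach space theory that we use. Section~\ref{results} contains the main results and their proofs. We close with some remarks on what remains open.

\section{Notation and Preliminaries}\label{prelim}

We call $T\colon E\to X^*$ a \emph{subgradient field} if there is a function $f\colon E\to\R$, called a potential of $T$, such that
\[
D(z,x):=f(z)-f(x)-\ip{Tx}{z-x}\ge0\qquad\text{for all }x,z\in E.
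\]
In that case $f$ is the restriction to $E$ of the convex function $\sup_{x\in E}\{f(x)+\ip{Tx}{\cdot-x}\}$, and $T$ is a selection of its subdifferential. Since $D(z,x)+D(x,z)=\ip{Tz-Tx}{z-x}$, a $\beta$-Lipschitz subgradient field satisfies
\begin{equation}\label{taylor}
0\le D(z,x)\le\beta\|z-x\|^2\qquad\text{for all }x,z\in E.
\end{equation}
Its potential is Lipschitz on bounded sets, because $|f(z)-f(x)|\le\max\{\|Tx\|,\|Tz\|\}\,\|z-x\|$.

\begin{definition}
A set $E\subset X$ is a \emph{Baillon--Haddad set}, or \emph{BH set}, if for every $\beta>0$ every $\beta$-Lipschitz subgradient field on $E$ is $1/\beta$-cocoercive.
\end{definition}

Translates and dilates of BH sets are BH sets. Moreover, $E$ is a BH set if and only if its closure $\overline E$ is one, since a Lipschitz subgradient field and its potential extend continuously to $\overline E$.

Let $C$ be a convex set with dense affine hull. We say that $f\colon C\to\R$ is \emph{differentiable on $C$} if for each $x\in C$ there is $f'(x)\in X^*$, necessarily unique, with
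\[
\lim_{t\downarrow0}\frac{f(x+t(z-x))-f(x)}{t}=\ip{f'(x)}{z-x}\qquad\text{for all }z\in C.
\]
For open $C$ this is G\^ateaux differentiability. The derivative of a convex function is a subgradient field. Conversely, by \eqref{taylor}, a Lipschitz subgradient field on $C$ is the derivative of its potential.

A functional $\nu\in X^*$ is a \emph{Fr\'echet normal} to $E$ at $x\in E$ if for every $\eta>0$ there is $\delta>0$ such that $\ip{\nu}{z-x}\le\eta\|z-x\|$ for all $z\in E$ with $\|z-x\|\le\delta$.

A Banach space is \emph{$2$-smoothable} if it has an equivalent norm $N$ that is Fr\'echet differentiable away from $0$, with $N'$ Lipschitz on the unit sphere. This is the same as having an equivalent norm with modulus of smoothness of power type $2$. By homogeneity, $N'$ is then bounded and Lipschitz on $\{N\ge r\}$ for every $r>0$. Hilbert spaces and finite dimensional spaces are $2$-smoothable, and $2$-smoothable spaces are reflexive. The spaces $\ell^p$ and $L^p(0,1)$ are $2$-smoothable if and only if $2\le p<\infty$. For these facts see \cite[Chapters~IV and~V]{DGZ}. The norm $N$ will only be a tool: \eqref{coco} and \eqref{lip} always refer to the given norm and its dual.

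We use three classical results. The first is due to Fabian, Whitfield and Zizler \cite{FWZ} (see also \cite[Section~V.3]{DGZ}). The second holds because reflexive spaces are Asplund spaces \cite{Phelps}. The third is Stegall's variational principle \cite{Stegall} in its form for coercive functions (see \cite[Chapter~5]{Phelps}).

\begin{proposition}\label{facts}
Let $X$ be a Banach space.
\begin{enumerate}
\item[(i)] If some nonzero function $X\to\R$ has bounded support and a Lipschitz Fr\'echet derivative, then $X$ is $2$-smoothable.
\item[(ii)] If $X$ is reflexive, then the dual norm is Fr\'echet differentiable at the points of a dense subset of the unit sphere of $X^*$.
\item[(iii)] Let $X$ be reflexive and let $g\colon X\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $g-\|\cdot\|$ bounded below. Then there are $\ell\in X^*$ of arbitrarily small norm such that $g+\ell$ attains its minimum.
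\end{enumerate}
\end{proposition}

\section{The Baillon--Haddad theorem on general domains}\label{results}

Our first result extends Theorem~\ref{thmPV} and answers the question in \cite[Remark~3.2(ii)]{WW}.

\begin{theorem}\label{main1}
Let $X$ be a normed space, let $C\subset X$ be a convex set with dense affine hull, let $f\colon C\to\R$ be convex and let $\beta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is differentiable on $C$ and $f'$ is $\beta$-Lipschitz.
\item[(b)] For all $x,y\in C$ the function $t\mapsto\frac\beta2t^2\|y-x\|^2-f(x+t(y-x))$ is convex on $[0,1]$, and $f$ is Lipschitz on some nonempty relatively open subset of $C$.
\item[(c)] $f$ is differentiable on $C$ and $f'$ is $1/\beta$-cocoercive.
\end{enumerate}
\end{theorem}

In a Hilbert space, the first half of (b) means that $\frac\beta2\|\cdot\|^2-f$ is convex. For open $C$, the second half amounts to continuity of $f$; it is there to exclude discontinuous linear forms. For open subsets of Banach spaces, the equivalence of (a) and (b) is contained in \cite[Theorem~3.1]{WW}.

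The second result describes the admissible domains. On the real line every set is a BH set, so we leave that case aside.

\begin{theorem}\label{main2}
Let $X$ be a Banach space with $\dim X\ge2$, and let $E\subset X$ have at least two points.
\begin{enumerate}
\item[(i)] If $E$ has convex closure and dense affine hull, then it is a BH set. If $E$ is a BH set, then it has convex weak closure and dense affine hull.
\item[(ii)] If $X$ is $2$-smoothable, in particular if $X$ is a Hilbert space, then $E$ is a BH set if and only if it has convex closure and dense affine hull.
\item[(iii)] If $X$ is not $2$-smoothable, then $X\setminus K$ is a BH set for every bounded closed convex set $K$.
\end{enumerate}
\end{theorem}

Part (i) identifies the weakly closed BH sets of every Banach space. Parts (ii) and (iii), together with the invariance of the BH property under closure, immediately give a characterization of $2$-smoothability.

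\begin{corollary}\label{cor}
For a Banach space $X$ with $\dim X\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is $2$-smoothable.
\item[(b)] Every closed BH set in $X$ is convex.
\item[(c)] The set $\{x\in X:\|x\|>1\}$ is not a BH set.
\end{enumerate}
\end{corollary}

Thus (b) and (c) do not change under renorming, although the BH property involves an exact constant for the given norm.

\begin{example}
(1) Let $X=L^3(0,1)$, $C=\{u\ge0:\|u\|_3\le1\}$ and $f(u)=\frac16\int u^3$. The set $C$ has empty interior and affine hull $X$. The function $f$ is convex on $C$, but on no open ball of $X$. By H\"older's inequality, $f'(u)=u^2/2$ is $1$-Lipschitz from $C$ to $L^{3/2}(0,1)$. Theorem~\ref{main1} applies, and $f'$ is $1$-cocoercive on $C$.

(2) The exterior of the unit ball of $\ell^p$ or $L^p(0,1)$ is a BH set for $1\le p<2$ and for $p=\infty$. It is not a BH set for $2\le p<\infty$.
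\end{example}

The proofs rest on three lemmas. Lemma~\ref{chain} gives cocoercivity on open convex sets, and Theorem~\ref{main1} follows from it by a finite dimensional reduction in the spirit of \cite{PV}. Lemma~\ref{model} constructs a perturbation of the function $(t,s)\mapsto t^2/2$, whose gradient satisfies \eqref{coco} with equality for $\beta=1$. Lemma~\ref{normal} transfers this perturbation to $X$ and obtains a restriction on the normals of a BH set.

\begin{lemma}\label{chain}
Let $\Omega$ be an open convex subset of a normed space $F$, and let $T\colon\Omega\to F^*$ be a subgradient field with potential $f$. Suppose that $f(z+u)+f(z-u)-2f(z)\le\beta\|u\|^2$ whenever $z\pm u\in\Omega$. Then
\begin{equation}\label{dual}
2\ip{Ty-Tx}{v}-\beta\|v\|^2\le\ip{Ty-Tx}{y-x}\qquad\text{for all }x,y\in\Omega,\ v\in F.
\end{equation}
Equivalently, $T$ is $1/\beta$-cocoercive.
\end{lemma}

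\begin{proof}
If $p$, $q$, $p+u$ and $q-u$ belong to $\Omega$, then
\begin{align*}
0\le D(p+u,q)&=D(p+u,p)+D(p,q)-\ip{Tq-Tp}{u},\\
0\le D(q-u,p)&=D(q-u,q)+D(q,p)-\ip{Tq-Tp}{u}.
\end{align*}
The sum of these inequalities is
\begin{equation}\label{local}
2\ip{Tq-Tp}{u}\le\ip{Tq-Tp}{q-p}+D(p+u,p)+D(q-u,q).
\end{equation}
Fix $x,y\in\Omega$ and $v\in F$. Let $u=v/j$, where the integer $j$ is so large that $x\pm u$ and $y\pm u$ lie in $\Omega$. Put $z_i=x+\frac ij(y-x)$ for $0\le i\le j$. By convexity $z_i\pm u\in\Omega$. We add \eqref{local} over the pairs $(p,q)=(z_i,z_{i+1})$. The terms containing $T$ telescope, because $q-p=(y-x)/j$ for each pair. As $D\ge0$, we get
\[
\frac2j\ip{Ty-Tx}{v}\le\frac1j\ip{Ty-Tx}{y-x}+\sum_{i=0}^j\big(D(z_i+u,z_i)+D(z_i-u,z_i)\big).
\]
The $i$-th summand equals $f(z_i+u)+f(z_i-u)-2f(z_i)$, which is at most $\beta\|v\|^2/j^2$. Multiplying by $j$ and letting $j\to\infty$ gives \eqref{dual}. The last assertion holds because the supremum over $v$ of the left side of \eqref{dual} is $\|Ty-Tx\|^2/\beta$.
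\end{proof}

\begin{remark}
The computation leading to \eqref{local} appears in the proof of \cite[Lemma~3.4]{WW}. There it is combined with a subdivision of the segment $[Tx,Ty]$, which requires the hypothesis on the range. Summing local inequalities along a subdivision of $[x,y]$ is a device used by Drori \cite[Section~3]{Drori} in Euclidean space.
\end{remark}

In the next lemma the variables are $(t,s)$, and subscripts denote partial derivatives.

\begin{lemma}\label{model}
Let $H\ge5$ and $Q=[1,3]\times[0,6]$. There are a function $U\in C^2(\R^2)$ with bounded second derivatives and a Lipschitz function $W\colon\R^2\to\R$ such that:
\begin{enumerate}
\item[(i)] $U_s$ is bounded and nonnegative, and vanishes for $s\le1/4$;
\item[(ii)] $t^2/2+\eps U(t,s)$ is convex on $\R^2$ for all small $\eps>0$;
\item[(iii)] $W$ is nonincreasing in $t$, and $U_t=W$ outside $Q$;
\item[(iv)] $\nabla U(H,H+1)-\nabla U(0,1)=(4-H,\,3-H)$.
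\end{enumerate}
\end{lemma}

\begin{proof}
Fix a convex $\rho\in C^\infty(\R)$ with $\rho(\tau)=\max\{\tau,0\}$ for $|\tau|\ge1$. Choose compactly supported functions $A,B,Z\in C^\infty(\R)$, with $B\ge0$, such that
\begin{align*}
A(t)&=\rho(t-2)&&\text{for }t\le H,\\
B(s)&=\rho(s-5)&&\text{for }s\le H+1,&B(s)&=0\quad\text{for }s\ge H+2,\\
Z(s)&=\rho(s-5)-(s-5)&&\text{for }s\ge1,&Z(s)&=0\quad\text{for }s\le1/2.
\end{align*}
Note that $Z(s)=0$ for $s\ge6$. Take a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[3,\infty)$, and set $\theta=A+(\max A-A)\chi$. Then $\theta\ge A$, $\theta=A=0$ on $(-\infty,1]$, and $\theta$ is constant on $[3,\infty)$. Define
\[
V(t,s)=\theta(t)Z(s)-A(t)B(s).
\]
Every derivative of $V$ is bounded, and $V$ vanishes for $s\notin J:=[1/2,H+2]$. For $s\in[1,H+1]$ we have
\[
V_{ss}(t,s)=(\theta(t)-A(t))\,\rho''(s-5)\ge0.
\]
Hence $\omega(s)=\sup_t\max\{-V_{ss}(t,s),0\}$ is a Lipschitz function that vanishes on $[1,H+1]$ and outside $J$. Let $\psi\ge0$ be continuous, supported in $[1/4,H+3]$ and equal to $1$ on $J$. Define $p,r\in C^2(\R)$ by
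\begin{align*}
p''&=\omega+\psi/H,&p&=0\ \text{ on }(-\infty,1/4],\\
r''&=(\max B)\max\{-A'',0\},&r&=0\ \text{ on }(-\infty,H].
\end{align*}
The second definition is consistent because $A''\ge0$ on $(-\infty,H]$. Both $p''$ and $r''$ have compact support. Put
\[
U(t,s)=V(t,s)+p(s)-r(t),\qquad W(t,s)=-A'(t)B(s)-r'(t).
\]
Then $W$ is Lipschitz, $U_s$ is bounded, and the second partial derivatives of $U$ are bounded in absolute value by some $L>0$.

We have $U_{ss}\ge\psi/H\ge0$ everywhere, and $U_s=0$ for $s\le1/4$. This gives (i).

For (ii), let $\eps L\le1/2$ and $\eps L^2\le1/(2H)$. The diagonal entries of the Hessian are $1+\eps U_{tt}\ge1/2$ and $\eps U_{ss}\ge0$. If $s\notin J$, the off-diagonal entry is zero. If $s\in J$, the determinant is at least $\eps/(2H)-\eps^2L^2\ge0$.

For (iii), observe that $W_t=-A''B-r''\le0$, and that $U_t-W=\theta'(t)Z(s)$ vanishes outside $Q$.

Finally, $V$ vanishes for $t\le1$, so $\nabla U(0,1)=(0,p'(1))$. At $(H,H+1)$ we have $A=H-2$, $B=H-4$, $A'=B'=1$ and $Z=Z'=r'=0$. Therefore
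\[
\nabla U(H,H+1)=\big(4-H,\ 2-H+p'(H+1)\big).
\]
Since $p''=1/H$ on $[1,H+1]$, we have $p'(H+1)-p'(1)=1$, and (iv) follows.
\end{proof}

\begin{lemma}\label{normal}
Let $E$ be a BH set in a $2$-smoothable Banach space $X$, and let $\nu$ be a Fr\'echet normal to $E$ at $x\in E$. Then $\{y\in E:\ip{\nu}{y-x}>0\}$ is contained in a line through $x$.
\end{lemma}

\begin{proof}
Suppose not. We may assume that $x=0$ and $\|\nu\|=1$. Then there are linearly independent $y_1,y_2\in E$ and $c>0$ with $\ip{\nu}{y_i}\ge2c\|y_i\|$ for $i=1,2$. Let $N$ be a norm as in the definition of $2$-smoothability, scaled so that $\|\cdot\|\le N\le\kappa\|\cdot\|$ for some $\kappa$. Put $M=3+14\kappa/c$.

\smallskip
\emph{Step 1: coordinates.} By Proposition~\ref{facts}(ii), the dual norm is Fr\'echet differentiable at some unit functional $a$ with $\|a-\nu\|\le\min\{c,1/(2M)\}$. By reflexivity its derivative at $a$ is a vector $e\in X$, and $\|e\|=\ip ae=1$. Fr\'echet differentiability gives
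\begin{equation}\label{mu}
1\le\mu(\tau):=\sup\{\|a+w\|:\ w\in X^*,\ \ip we=0,\ \|w\|\le\tau\}=1+o(\tau)\quad\text{as }\tau\downarrow0.
\end{equation}
The projection $Pz=z-\ip az e$ has kernel $\R e$ and norm at most $2$. At least one of $y_1,y_2$, which we call $y$, satisfies $Py\ne0$. Also $\ip ay\ge c\|y\|>0$.

Choose $\delta>0$ such that $\ip\nu z\le\|z\|/(3M)$ for all $z\in E$ with $\|z\|\le\delta$. After multiplying $E$, $y$ and $\delta$ by a large factor, we may assume that $\delta\ge M$ and $H:=\ip ay\ge5$. Then
\begin{equation}\label{hole}
\ip az\le\tfrac13+\tfrac12<1\qquad\text{for all }z\in E\text{ with }\|z\|\le M.
\end{equation}
Let $k=Py/H$, so that $0<N(k)\le2\kappa/c$. Define
\[
n(z)=\frac{N(Pz+k)}{N(k)},\qquad\Phi(z)=(\ip az,n(z)).
\]
Take $Q$, $U$ and $W$ from Lemma~\ref{model}. If $\Phi(z)\in Q$, then $1\le\ip az\le3$ and $N(Pz)\le7N(k)$. Hence $\|z\|\le M$, and $z\notin E$ by \eqref{hole}. Consequently
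\begin{equation}\label{onE}
U_t(\Phi(z))=W(\Phi(z))\qquad\text{for all }z\in E.
\end{equation}

\emph{Step 2: a convex function.} For small $\eps>0$ let
\[
f_\eps(z)=\tfrac12\ip az^2+\eps U(\Phi(z)),\qquad z\in X.
\]
This function is convex, by Lemma~\ref{model}(i),(ii) and the convexity of $n$. The function $n$ is Fr\'echet differentiable where it is positive, and $U$ does not depend on $s$ for $s\le1/4$. So $f_\eps$ is Fr\'echet differentiable, with
\begin{equation}\label{deriv}
f_\eps'(z)=\big(\ip az+\eps U_t(\Phi(z))\big)a+\eps R(z),\qquad R(z)=U_s(\Phi(z))\,n'(z),
\end{equation}
where $R(z)$ is read as $0$ if $n(z)=0$. Since $Pe=0$, we have $\ip{R(z)}{e}=0$. The factor $U_s\circ\Phi$ is bounded and Lipschitz and vanishes on $\{n\le1/4\}$, while $n'$ is bounded and Lipschitz on $\{n\ge1/4\}$. Therefore $R$ is Lipschitz on $X$, and so is $f_\eps'$.

\smallskip
\emph{Step 3: the Lipschitz constant on $E$.} Let $z,\tilde z\in E$ be distinct, labelled so that the unit vector $d=(\tilde z-z)/\|\tilde z-z\|$ satisfies $\ip ad\ge0$. By \eqref{onE} and \eqref{deriv},
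\[
\frac{f_\eps'(\tilde z)-f_\eps'(z)}{\|\tilde z-z\|}=\lambda a+w,
\]
where
\[
\lambda=\ip ad+\eps\,\frac{W(\Phi(\tilde z))-W(\Phi(z))}{\|\tilde z-z\|},\qquad
w=\eps\,\frac{R(\tilde z)-R(z)}{\|\tilde z-z\|}.
\]
Since $W$ is nonincreasing in $t$, we have $W(\Phi(\tilde z))\le W(\ip az,n(\tilde z))$. Moreover, $|n(\tilde z)-n(z)|\le\kappa\|P(\tilde z-z)\|/N(k)$. As $W$, $\Phi$ and $R$ are Lipschitz, there is a constant $L$, independent of $\eps$, $z$ and $\tilde z$, such that
\[
\ip we=0,\qquad\|w\|\le L\eps,\qquad-L\eps\le\lambda\le\ip ad+L\eps\|Pd\|.
\]
Put $\mu_\eps=\mu(2L\eps)$, and choose a unit functional $b$ with $\ip b{Pd}=\|Pd\|$. The functional $b\circ P$ vanishes at $e$ and has norm at most $2$. Hence
\[
\lambda\le\ip{a+L\eps\,b\circ P}{d}\le\mu_\eps.
\]
If $L\eps\le1$, it follows that $|\lambda|\le\mu_\eps$, and the convexity of the norm yields
\[
\|\lambda a+w\|\le\max_\pm\|\pm\mu_\eps a+w\|=\mu_\eps\max_\pm\|a\pm w/\mu_\eps\|\le\mu_\eps^2.
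\]
Thus $f_\eps'$ is $\mu_\eps^2$-Lipschitz on $E$, and $\mu_\eps^2=1+o(\eps)$ by \eqref{mu}.

\smallskip
\emph{Step 4: failure of cocoercivity.} For $\tau\ge0$ we have $\Phi(\tau y)=(\tau H,\tau H+1)$. In particular, $\ip{n'(0)}{y}=\ip{n'(y)}{y}=H$. By \eqref{deriv} and Lemma~\ref{model}(iv), the functional $\Delta=f_\eps'(y)-f_\eps'(0)$ satisfies
\[
\ip\Delta e=H+\eps(4-H),\qquad\ip\Delta y=H^2+\eps H(7-2H).
\]
Since $E$ is a BH set containing $0$ and $y$, Step 3 gives
\[
H^2+\eps H(8-2H)\le\ip\Delta e^2\le\|\Delta\|^2\le\mu_\eps^2\ip\Delta y=H^2+\eps H(7-2H)+o(\eps).
\]
This is false for small $\eps>0$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{main1}]
(c)$\Rightarrow$(a) is clear.

(a)$\Rightarrow$(b): The function $t\mapsto f(x+t(y-x))$ is differentiable on $[0,1]$, and its derivative $\ip{f'(x+t(y-x))}{y-x}$ is $\beta\|y-x\|^2$-Lipschitz in $t$. So the function in (b) has a nondecreasing derivative. As noted in Section~\ref{prelim}, $f$ is Lipschitz on bounded subsets of $C$.

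(b)$\Rightarrow$(c): A finite convex function on $[0,1]$ is upper semicontinuous. Applying this to $t\mapsto f(x+t(y-x))$ and to the function in (b), we see that $f$ is continuous on every segment in $C$. Midpoint convexity in (b) gives $f(z+u)+f(z-u)-2f(z)\le\beta\|u\|^2$ whenever $z\pm u\in C$.

Let $\Pi$ be the convex hull of finitely many points of $C$, and let $F=\operatorname{span}(\Pi-\Pi)$ carry the norm of $X$. At each point $x$ of the relative interior $\operatorname{ri}\Pi$, choose a subgradient $T_\Pi x\in F^*$ of $f|_\Pi$. By Lemma~\ref{chain}, applied after a translation, $T_\Pi$ satisfies \eqref{dual} on $\operatorname{ri}\Pi$. It is therefore $\beta$-Lipschitz and extends continuously to $\Pi$, where \eqref{dual} remains true.

Given $x,z\in\Pi$ and $p\in\operatorname{ri}\Pi$, apply \eqref{taylor} to the points $x+s(p-x)$ and $z+s(p-z)$ of $\operatorname{ri}\Pi$, and let $s\downarrow0$. By continuity along segments, \eqref{taylor} holds for $f$ and $T_\Pi$ on all of $\Pi$. Hence
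\begin{equation}\label{dirder}
\ip{T_\Pi x}{z-x}=\lim_{t\downarrow0}\frac{f(x+t(z-x))-f(x)}t\qquad\text{for all }x,z\in\Pi.
\end{equation}
For fixed $x\in\Pi$ the vectors $z-x$ span $F$. So $T_{\Pi'}x$ extends $T_\Pi x$ whenever $x\in\Pi\subset\Pi'$. These functionals thus define a linear form $Tx$ on the dense subspace
\[
X_0=\operatorname{span}(C-C)=\{\lambda(p-q):\lambda\ge0,\ p,q\in C\},
\]
and \eqref{dual} holds for all $x,y\in C$ and $v\in X_0$. In particular, each difference $Ty-Tx$ is bounded on $X_0$.

By (b), $f$ is $L$-Lipschitz near some $x_0\in C$ for some $L$. Then \eqref{dirder} gives $|\ip{Tx_0}{p-q}|\le L\|p-q\|$ for all $p,q\in C$. So $Tx_0$ is bounded. Hence every $Tx$ is bounded and extends to an element of $X^*$, which equals $f'(x)$ by \eqref{dirder}. Taking the supremum over $v\in X_0$ in \eqref{dual} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
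We begin with two facts that are valid in every $X$.

First, let $E$ have convex closure and dense affine hull. A Lipschitz subgradient field on $\overline E$ is the derivative of its convex potential. By Theorem~\ref{main1}, $\overline E$ is a BH set, and hence so is $E$.

Second, a BH set $E$ with at least two points has dense affine hull. Otherwise some unit functional $b$ is constant on $E$. Choose $x,y\in E$ and a unit functional $a$ with $\ip a{y-x}\ne0$, and put $\ell=b+a/3$. The derivative $Tz=\ip\ell z\ell$ of $\frac12\ip\ell z^2$ is Lipschitz on $E$ with constant $\beta=\|\ell\|/3$. Since $\ip\ell{y-x}\ne0$, inequality \eqref{coco} gives $\|\ell\|^2\le\|\ell\|/3$. This contradicts $\|\ell\|\ge2/3$.

\smallskip
\emph{Proof of (ii).} It remains to show that a BH set $E$ has convex closure. Passing to $\overline E$, we may assume that $E$ is closed. By the second fact, $E$ is not contained in a line.

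The set $E$ has no isolated point. Indeed, at an isolated point $x$ every functional is a Fr\'echet normal. We could then choose $y_1,y_2\in E$ with $y_1-x$ and $y_2-x$ linearly independent, and a functional that is positive on both vectors. This would contradict Lemma~\ref{normal}.

Suppose that $p,q\in E$ and $m\in[p,q]\setminus E$. Let $N\ge\|\cdot\|$ be a norm as in the definition of $2$-smoothability. Apply Proposition~\ref{facts}(iii) to the function equal to $N(m-\cdot)$ on $E$ and to $+\infty$ elsewhere. We obtain $\ell\in X^*$ with $\|\ell\|<1$ and a point $x\in E$ that minimizes $N(m-\cdot)+\ell$ over $E$. Since $x\ne m$, we can define $\nu=N'(m-x)-\ell$. Minimality gives $\ip\nu{z-x}\le o(\|z-x\|)$ for $z\in E$, so $\nu$ is a Fr\'echet normal to $E$ at $x$. Furthermore,
\[
\ip\nu{m-x}=N(m-x)-\ip\ell{m-x}>0.
\]
Hence the relatively open set $G=\{u\in E:\ip\nu{u-x}>0\}$ contains $p$ or $q$. By Lemma~\ref{normal}, $G$ lies in a line $\Lambda$. As $E$ has no isolated point, $G$ contains two distinct points $y$ and $\tilde y$.

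Choose $z\in E\setminus\Lambda$ and a functional $\tilde\nu$ that is constant on $\Lambda$ and satisfies $\ip{\tilde\nu}{z-y}>0$. Near $y$ and near $\tilde y$ the set $E$ lies in $\Lambda$, so $\tilde\nu$ is a Fr\'echet normal to $E$ at both points. The set
\[
\{u\in E:\ip{\tilde\nu}{u-y}>0\}=\{u\in E:\ip{\tilde\nu}{u-\tilde y}>0\}
\]
is a neighborhood of $z$ in $E$. By Lemma~\ref{normal}, it lies in the line through $y$ and $z$, and also in the line through $\tilde y$ and $z$. These lines meet only at $z$. So $z$ is isolated, a contradiction. Therefore $E$ is convex.

\smallskip
\emph{Proof of (i).} It remains to show that a BH set $E$ has convex weak closure. Let $Y$ be a closed subspace with $2\le\dim X/Y<\infty$, and let $\pi\colon X\to X/Y$ be the quotient map. If $T$ is a $\beta$-Lipschitz subgradient field on $\pi(E)$ for the quotient norm, then $\pi^*\circ T\circ\pi$ is a $\beta$-Lipschitz subgradient field on $E$. It is therefore $1/\beta$-cocoercive. Since $\pi^*$ is an isometry, so is $T$. Thus $\pi(E)$ is a BH set. It has more than one point because $E$ has dense affine hull, and by (ii) its closure is convex.

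Consequently $\pi(m)\in\overline{\pi(E)}$ for every $m\in\operatorname{conv}E$. Any finite family of functionals in $X^*$ factors through such a map $\pi$, so $m$ belongs to the weak closure of $E$. Hence $E$ and $\operatorname{conv}E$ have the same weak closure, and this set is convex.

\smallskip
\emph{Proof of (iii).} We rely on a principle that goes back to Bonic and Frampton \cite{BF}: on a space without smooth bump functions, smooth functions obey a maximum principle.

By Theorem~\ref{main1} we may assume $K\ne\emptyset$. Let $T$ be a $\beta$-Lipschitz subgradient field on the open set $X\setminus K$, with potential $f$. By \eqref{taylor}, $T$ is the Fr\'echet derivative of $f$. Suppose that \eqref{coco} fails at a pair $x,y$. Then \eqref{dual} fails for some $v\in X$. With $w=2v-(y-x)$, this reads
\[
\gamma:=\ip{Ty-Tx}{w}-\beta\|v\|^2>0.
\]
Choose $x^*,y^*\in X^*$ with $\ip{x^*}x>\sup_Kx^*$ and $\ip{y^*}y>\sup_Ky^*$, and let $Y=\ker x^*\cap\ker y^*$. Fix $s>0$ so small that these two strict inequalities also hold at $x+sw$ and $y+sw$, respectively, and that $\beta s\|w\|^2\le\gamma/3$. For $z\in Y$, the points $x+z$, $y+z$, $x+z+sw$ and $y+z+sw$ lie outside $K$. So we can define on $Y$ the functions
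\begin{align*}
g(z)&=\ip{T(y+z)-T(x+z)}{w}-\beta\|v\|^2,\\
\Psi(z)&=\frac{f(y+z+sw)-f(y+z)}s-\frac{f(x+z+sw)-f(x+z)}s-\beta\|v\|^2.
\end{align*}
By \eqref{taylor}, $|\Psi-g|\le\beta s\|w\|^2\le\gamma/3$. Since $T$ is $\beta$-Lipschitz, the derivative $\Psi'$ is bounded by $2\beta\|w\|$ and is $4\beta/s$-Lipschitz.

If $\|z\|$ is large, the open ball of radius $\|y-x\|+1$ about $x+z$ misses $K$. Theorem~\ref{main1}, applied on this ball, gives $g(z)\le0$. Thus $\Psi\le\gamma/3$ outside a bounded subset of $Y$, whereas $\Psi(0)\ge2\gamma/3$.

Let $\chi\in C^\infty(\R)$ equal $0$ on $(-\infty,\gamma/3]$ and $1$ on $[2\gamma/3,\infty)$. Then $\chi\circ\Psi$ is a nonzero bounded function on $Y$ with bounded support, and its derivative is bounded and Lipschitz. Write $X=Y\oplus F$ with $\dim F\le2$, and take a nonzero, compactly supported $\zeta\in C^\infty(F)$. The function $z+u\mapsto\chi(\Psi(z))\zeta(u)$, where $z\in Y$ and $u\in F$, is nonzero and has bounded support and a Lipschitz derivative on $X$. By Proposition~\ref{facts}(i), $X$ is $2$-smoothable, contrary to the hypothesis.
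\end{proof}

\section{Conclusions and final remarks}

The Baillon--Haddad theorem needs neither an inner product nor an open domain. Convexity of the domain, up to closure, is necessary precisely in the $2$-smoothable spaces of dimension at least two. In these spaces, which include the Hilbert setting of \cite{BC,PV}, Theorem~\ref{main2} lists all admissible domains.

Every test function in the necessity proofs is convex on all of $X$ and has a globally Lipschitz derivative. Hence parts (i) and (ii) of Theorem~\ref{main2} remain true if BH sets are defined using only restrictions of such derivatives.

In a space that is not $2$-smoothable, we have characterized the weakly closed BH sets and exhibited closed BH sets that are not convex. We do not have a description of all BH sets in such a space.

\end{document}
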